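# Building Survivable Networks with No Knowledge of the Active Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A server must deliver data to an unpredictable set of clients, and delivery must survive the failure of any $k-1$ intermediate nodes. Each client commits in advance to $k$ internally vertex-disjoint paths to the server, and we pay for the union of the paths of the clients that turn up. We show that in every undirected $n$-vertex graph with nonnegative edge costs, the paths can be chosen so that for *every* set of clients this union costs at most $O(k^{11}\log^7 n)$ times the cheapest network for that set. The paths can be found in expected polynomial time. Karger and Minkoff asked for a guarantee of this kind for single paths, and to our knowledge polylogarithmic guarantees were known only for $k=1$.

Polynomial dependence on both $k$ and $\log n$ is necessary. So is the common server: for arbitrary pairs of endpoints the ratio can be $\Omega(\sqrt n)$ when $k=2$. The upper bound extends to edge-disjoint paths. It also extends to single-sink buy-at-bulk design with protection, where all edges share one concave cost function and neither that function nor the demands are known.

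## 1. Introduction

Routes in a network are usually installed long before anyone knows who will use them. Karger and Minkoff [16] modeled this with the *maybecast* problem. Each client fixes a path to a root and then becomes active, independently, with a known probability. They approximated the best path system within a constant factor. In closing they asked how much of the remaining global knowledge could be dropped. In its strongest form, their question asks for fixed paths that compete with the best network for whichever set of clients is active. They also asked about designing more complex networks.

For single paths the strongest form has a positive answer, with polylogarithmic loss [15, 9]. We study it for networks that must tolerate failures. The case for fixing routes early is especially strong there, since a backup path should be ready before it is needed. Each client now fixes $k$ disjoint paths to the root. It knows the graph, but nothing about which other clients will be active or how likely they are to be.

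The solutions for $k=1$ cluster nearby vertices and send each cluster to the root through its center. Two things go wrong when $k\ge2$. First, disjointness is lost when paths are concatenated. Second, whether a client is cheap to serve depends on how close it is to a *set* of other clients, and pairwise distances do not determine this. We show that fixed routes are nevertheless competitive.

### 1.1. Overview of Results

A *route* for a vertex $v$ is the edge set of $k$ internally vertex-disjoint paths from $v$ to the root $r$. A *client* is a vertex other than $r$ that has a route. For a set $S$ of clients, $OPT(S)$ is the least cost of a subgraph containing a route for each member of $S$.

**Theorem 1.1.** *Given an undirected simple graph on $n$ vertices with nonnegative rational edge costs $c$, a root $r$ and an integer $k\geq 1$, we can find in expected polynomial time a route $Q_v$ for every client $v$ such that, for all sets $S$ of clients,*
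$$c\Big(\bigcup_{v\in S}Q_v\Big)\le O(k^{11}\log^7 n)\cdot OPT(S).$$

Randomness affects only the running time. The output is always good for all sets at once, including sets chosen after seeing it. The ratio is polylogarithmic whenever $k$ is. We also prove a lower bound of $\Omega(\sqrt k+\log n)$ for $k\le n/2$, so in that range the best possible ratio is $(k\log n)^{\Theta(1)}$. Our exponents are not optimized, and for $k=1$ the bound of [9] is better.

The construction attaches imaginary *exits* to the graph. These are shortcuts to the root with random prices. At each price scale, a client is labeled by the set of exits on its cheapest route. Labels play the part of cluster centers, and we show that a set of clients with a cheap network has few distinct labels. We then pass from the cheapest scale to the most expensive. Clients that agree on two consecutive labels share one small set of real edges, which lets all of them trade the first label for the second. At the last scale no exits remain.

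### 1.2. Related Work

For $k=1$, Jia, Lin, Noubir, Rajaraman and Sundaram [15] gave the first polylogarithmic *universal* Steiner trees in metric spaces. Gupta, Hajiaghayi and Räcke [9] improved the ratio to $O(\log^2 n)$ and allowed unknown concave costs. Busch et al. [2] obtained a polylogarithmic ratio when the paths must form a tree in the given graph. When the demands are known and only the concave cost is not, Goel and Post [8] achieve a constant.

For higher connectivity, the closest work is online. Gupta, Krishnaswamy and Ravi [10] gave a randomized $O(k\log^3 n)$-competitive algorithm for edge connectivity. Naor, Panigrahi and Singh [20] gave a bicriterion algorithm for rooted vertex connectivity; see [13, 18] for recent work. An online algorithm sees all earlier requests and purchases, whereas our clients see none. Buy-at-bulk design with protection has been studied for known demands [1, 4, 11], and Chekuri and Jain [3] survey those results.

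Several ingredients come from elsewhere. Lemma 3.3 is a form of the augmentation bound of Chuzhoy and Khanna [6]; see also Chekuri and Korula [4, 5], whose first paper argues by duality. We include a proof because we need a weaker hypothesis. Our prices follow the geometric and exponential shifts of [17, 19], and the injection in Lemma 4.1 resembles Ta-Shma's proof of the isolation lemma [21]. Letting each vertex choose among $O(\log n)$ random trials is an idea of [9]. Lemma 5.1 uses a leave-one-out sampling argument in the style of [7, 12].

## 2. Preliminaries

In this section we fix our conventions and show what fixed routes cannot do.

### 2.1. Problem Statement

**Input:** An undirected simple graph $G=(V,E)$ on $n$ vertices, edge costs $c\ge0$, a root $r$, and an integer $1\le k<n$.

**Output:** A route $Q_v$ for each client $v$. The output has *ratio* $\alpha$ if $c(\bigcup_{v\in S}Q_v)\le\alpha\, OPT(S)$ for every set $S$ of clients.

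### 2.2. Limits of fixed routes

The first two examples below encode the usual obstacle to universal set cover (compare [15]): a choice between cheap private resources and one expensive shared resource.

**Theorem 2.1.** *For $1\le k\le n/2$, there are instances on which every output has ratio $\Omega(\sqrt k+\log n)$. If clients are instead pairs of vertices with no common root, there are instances with $k=2$ on which every output has ratio $\Omega(\sqrt n)$.*

*Proof.* For $k\ge2$ put $m=k-1$, and join $r,v_1,\dots,v_m$ in a clique of zero cost. For each $j$ add a path $v_jx_jr$ whose edges cost $0$ and $1$. Add a vertex $z$, joined to each $v_j$ at cost $0$ and to $r$ at cost $\sqrt m$. Pad with isolated vertices.

In a route for $v_j$, at most $m-1$ paths meet another $v_i$, and at most one is the edge $v_jr$. So the route contains $x_jr$ or $zr$, and either edge suffices. If some $v_j$ uses $zr$, take $S=\{v_j\}$. Otherwise take $S=\{v_1,\dots,v_m\}$. In both cases the ratio is at least $\sqrt m$.

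For pairs, take a path $p_0\cdots p_m$ of zero cost. Add a two-edge detour of cost $1$ around each of its edges, and an edge $p_0p_m$ of cost $\sqrt m$. The pair $(p_{j-1},p_j)$ needs its own detour or the long edge. The same two cases give ratio $\sqrt m$.

Finally, fixed paths are in particular an online algorithm, so for $k=1$ the $\Omega(\log n)$ bound of Imase and Waxman [14] applies. For larger $k$, add $k-1$ vertices joined to everything at zero cost. Every route contains a path avoiding them, and any such path extends to a route for free. $\square$

### 2.3. Why distances do not suffice

It is tempting to define the distance between two vertices as the cost of $k$ disjoint paths between them, and then to cluster in this metric. Consider a cycle of $n$ unit edges with $k=2$. All distances equal $n$, so a spanning tree in the metric costs $n(n-1)$. Yet the cycle serves everyone at cost $n$. Each vertex is far from every other vertex, but close to the pair formed by its two neighbors. The next section develops this second notion of closeness.

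## 3. Tools for the Solution

From now on we subdivide the edges at $r$, keeping the original clients. Then no client is adjacent to $r$. To *attach an exit* to a vertex $x\ne r$ is to add a new vertex $z$, an edge $xz$ of cost zero, and an edge $zr$ whose cost is the *price* of the exit. Edges of $G$ are called *real*. In this section $F$ is any subgraph of $G$, possibly with exits attached, and $c(F)$ includes their prices.

We will twice use the fact that a digraph of maximum out-degree $d$ can be properly colored with $2d+1$ colors.

### 3.1. Fans and potentials

Let $v$ be a client and $U$ a set of other clients. A *fan* from $v$ to $U$ consists of $k$ paths that start at $v$, end in $U\cup\{r\}$, and pairwise share no vertex except $v$ and $r$. These paths are edge-disjoint. We may assume that each stops on first reaching $U\cup\{r\}$.

Let $D_F(v,U)$ be the least cost of such a fan in $F$, or $\infty$ if there is none. It can only decrease as $U$ grows. A route is a fan to $\emptyset$, and we write $D_F(v)=D_F(v,\emptyset)$.

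A *potential* on $F$ gives each vertex an interval $I(x)=[\mathrm{lo}(x),\mathrm{hi}(x))$, where $0\le \mathrm{lo}(x)\le \mathrm{hi}(x)$ and $\mathrm{hi}(r)=0$. We require
$$\mathrm{lo}(x)\le \mathrm{hi}(x')+c_{xx'}$$
for both orientations of every edge.

Potentials have the following *covering property*. Along a path $x_0,\dots,x_m$, the intervals $I(x_1),\dots,I(x_m)$ cover $[\mathrm{lo}(x_m),\mathrm{lo}(x_0))$, except for a set of measure at most the cost of the path. Indeed, for $t$ in that range take the first $j$ with $\mathrm{lo}(x_j)\le t$. Then $t$ lies in $I(x_j)$ or in $[\mathrm{hi}(x_j),\mathrm{lo}(x_{j-1}))$.

Summing over paths, if $P$ is a fan from $v$ whose endpoints all have $\mathrm{lo}\le s$, then for every $t\le\mathrm{lo}(v)$,
$$k(t-s)\le c(P)+\sum_x|I(x)\cap[s,t)|. \tag{1}$$

**Lemma 3.1.** *If $D_F(v,U)$ is finite, there is a potential such that*

1. *$\mathrm{lo}=0$ on $U$;*
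2. *$D_F(v,U)=k\,\mathrm{lo}(v)-\sum_x|I(x)|$;*
3. *every real number lies in at most $k$ of the intervals.*

*Proof.* A cheapest fan is a minimum-cost flow of value $k$, with unit capacities on the vertices other than $v$ and $r$. The dual of the path formulation chooses penalties $y_x\ge0$ with $y_v=y_r=0$. Let $\mathrm{lo}(x)$ be the length of a shortest path from $x$ to $U\cup\{r\}$, counting edge costs and the penalties of all vertices after $x$. Put $\mathrm{lo}=0$ on components that have no such path. The dual objective is $k\,\mathrm{lo}(v)-\sum_x y_x$. Take an optimal $y$ and set $\mathrm{hi}=\mathrm{lo}+y$. This gives a potential satisfying 1 and 2.

Fix a cheapest fan. By complementary slackness, $y$ vanishes off this fan, and each of its paths is a shortest path under the penalties. Along such a path, $\mathrm{lo}(x_{j-1})=c_{x_{j-1}x_j}+\mathrm{hi}(x_j)$, so its intervals are disjoint. This proves 3. $\square$

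We call such a potential *optimal for $(v,U)$*.

### 3.2. A maximum principle

A client with a fan to $U$ cannot simply continue along the routes of its endpoints, since the paths may collide. Nevertheless it pays no more than the cost of the fan plus the cost of *one* such route. It will be essential that this bound loses no constant factor.

**Lemma 3.2.** *If $\tau\ge0$ and $D_F(u)\le\tau$ for all $u\in U$, then $D_F(v)\le D_F(v,U)+\tau$.*

*Proof.* We may assume there is a fan from $v$ to $U$. Let $P$ be a cheapest one. Any set of fewer than $k$ vertices, not containing $v$ or $r$, misses a whole path of $P$. If that path ends at $u\in U$, the set also misses a path of the route of $u$. By Menger's theorem, $D_F(v)$ is finite.

Take a potential optimal for $(v,\emptyset)$. Let $u$ be the endpoint of $P$ with the largest value of $\mathrm{lo}$, and put $s=\mathrm{lo}(u)$. Applying (1) to $P$ and to a cheapest route for $u$ gives
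$$k(\mathrm{lo}(v)-s)\le c(P)+\sum_x|I(x)\cap[s,\infty)|,\qquad ks\le\tau+\sum_x|I(x)\cap[0,s)|.$$
The second inequality is trivial if $u=r$. Adding the two proves the lemma. $\square$

### 3.3. Two packing bounds

A cheap network cannot serve many clients that are each far from all the others.

**Lemma 3.3.** *Let $\beta=12k$. If $N$ is a set of clients and $D_F(v,N-v)$ is finite for every $v\in N$, then*
$$\sum_{v\in N}D_F(v,N-v)\le\beta\, c(F).$$

*Proof.* For each $v\in N$ take a potential $I_v=[\mathrm{lo}_v,\mathrm{hi}_v)$ optimal for $(v,N-v)$. If $u\in N-v$ has $\mathrm{hi}_v(u)>0$, then $0\in I_v(u)$, so there are at most $k$ such $u$. We can therefore color $N$ with $2k+1\le3k$ colors so that $\mathrm{hi}_v(u)=0$ whenever $u\ne v$ have the same color. It suffices to show that each color class $M$ contributes at most $4c(F)$ to the sum. This is clear if $|M|=1$, so assume $|M|\ge2$.

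For $v\in M$ define
$$a_v(x)=\Big(\mathrm{lo}_v(x)-\max_{u\in M-v}\mathrm{hi}_u(x)\Big)^+,\qquad b_v(x)=\Big(\mathrm{hi}_v(x)-\max_{u\in M-v}\mathrm{lo}_u(x)\Big)^+ .$$
Then $a_v\le b_v$, $a_v(v)=\mathrm{lo}_v(v)$, $a_v=0$ on $N-v$, and $b_v(r)=0$. We claim that at every vertex $x$,
$$\sum_{v\in M}\big(b_v(x)-a_v(x)\big)\le\sum_{v\in M}|I_v(x)|. \tag{2}$$
Suppress the argument $x$. Let $v$ maximize $\mathrm{lo}_v$ over $M$, and let $w$ maximize $\mathrm{hi}_w$ over $M-v$. Every $u\ne v$ has $a_u=0$ and $b_u=(\mathrm{hi}_u-\mathrm{lo}_v)^+\le|I_u|$. The terms of $v$ and $w$ together are at most
$$\mathrm{hi}_v-\mathrm{lo}_w-(\mathrm{lo}_v-\mathrm{hi}_w)^++(\mathrm{hi}_w-\mathrm{lo}_v)^+=|I_v|+|I_w|.$$
This proves (2).

For an oriented edge put $g_v(x,x')=(a_v(x)-b_v(x'))^+$. The definition of a potential gives $g_v(x,x')\le2c_{xx'}$. At most one $v$ has $a_v(x)>0$. Hence the sum of $g_v$ over all $v\in M$ and all oriented edges is at most $4c(F)$.

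Now telescope $a_v$ along the $k$ paths of a fan from $v$ to $N-v$:
$$k\,\mathrm{lo}_v(v)\le\sum_{(x,x')}g_v(x,x')+\sum_x\big(b_v(x)-a_v(x)\big).$$
Summing over $v\in M$, and using (2) and Lemma 3.1, gives $\sum_{v\in M}D_F(v,N-v)\le4c(F)$. $\square$

We will need to combine two classifications of the clients. For $k=1$, a client that is far from each of two sets is far from their union. The cycle of Section 2.3 shows that this fails for $k=2$. The next lemma recovers the packing bound that we would have deduced from it.

**Lemma 3.4.** *Let $N$ be a set of clients, each with a route in $F$, partitioned into classes $N_1,N_2,\dots$. Let $\rho>0$. Suppose that for every $j$ and every $v\in N_j$,*
$$D_F(v,N_j-v)\ge\rho\quad\text{and}\quad D_F(v,N\setminus N_j)\ge k\rho .$$
*Then $|N|=O(k^2\,c(F)/\rho)$.*

*Proof.* Let $P_v$ be a cheapest fan from $v$ to $N-v$, and let $F_j=\bigcup_{v\in N_j}P_v$. By Lemma 3.3, $\sum_jc(F_j)\le\beta c(F)$. In $F_j-r$, take a maximum family of completely vertex-disjoint paths from $N_j$ to $N\setminus N_j$. Call them *escape paths*. By Menger's theorem, some vertex set $C_j$ of the same size meets all paths from $N_j$ to $N\setminus N_j$ in $F_j-r$.

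*Step 1: there are few escape paths.* Over all classes, at most $4\beta c(F)/\rho$ escape paths cost more than $\rho/4$. Let $M$ be the set of starting points of the others.

For $v\in M\cap N_j$, take a potential optimal for $(v,N\setminus N_j)$. Call $u\in M-v$ *high for $v$* if $\mathrm{lo}(u)>\rho/2$ in this potential. Such a $u$ lies in $N_j$, and its escape path ends at a vertex with $\mathrm{lo}=0$. By the covering property, the intervals on that path cover a part of $[0,\rho/2)$ of measure at least $\rho/4$. The escape paths of $N_j$ are disjoint, and $\sum_x|I(x)\cap[0,\rho/2)|\le k\rho/2$. So at most $2k$ clients are high for $v$.

Color $M$ with $4k+1$ colors so that no client is high for another of its color. If $v$ is in the color class $M'$, then (1) with $s=\rho/2$ gives
$$D_F(v,M'-v)\ge D_F(v,N\setminus N_j)-k\rho/2\ge k\rho/2 .$$
By Lemma 3.3, $|M'|\le2\beta c(F)/(k\rho)$. Thus $|M|\le10\beta c(F)/\rho$, and
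$$\sum_j|C_j|\le14\beta\, c(F)/\rho .$$

*Step 2: each class is paid for by its own part of the network.* Let $N_j'=N_j\setminus C_j$. Form $F_j^+$ from $F_j$ by attaching an exit of price $\rho$ to each vertex of $C_j$.

For $v\in N_j'$, every path of $P_v$ either meets $C_j$ or ends in $(N_j'-v)\cup\{r\}$. Divert each path of the first kind through the exit at its first vertex of $C_j$. This gives a fan from $v$ to $N'_j-v$ in $F_j^+$. Every such fan costs at least $\rho$, because it either uses an exit or is a fan to $N_j-v$ in $F$. By Lemma 3.3,
$$\rho|N_j'|\le\beta\big(c(F_j)+\rho|C_j|\big).$$
Summing over $j$, we get $|N|\le\beta^2c(F)/\rho+(\beta+1)\sum_j|C_j|=O(k^2c(F)/\rho)$. $\square$

## 4. A labeling problem

We want to give each client a small set of nearby exits, in such a way that any set of clients with a cheap network receives few distinct sets.

Attach $k$ exits to every client. For a set $A$ of real edges and a set $Z$ of exits, $A+Z$ denotes $A$ together with the edges of those exits. Let $L=\lceil k\log_2(4nk)\rceil$. A *price vector with step $\gamma>0$* gives each exit a price in $\{0,\gamma,\dots,L\gamma\}$.

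Given such a vector $\pi$, let $h(v)$ be the cost of a cheapest route for $v$ when exits are allowed. The client's own exits form a route, so $h(v)\le kL\gamma$.

Call a set $Z$ of exits a *label* of $v$ under $\pi$ if some route using exactly the exits $Z$ is cheapest for $v$ under the raised prices $\pi+\gamma\mathbf 1_Z$. A label has at most $k$ elements and may be empty. Labels have three immediate properties.

- **A label is unique.** Returning to $\pi$ lowers the cost of the defining route by $|Z|\gamma$, and lowers no route by more. So that route is cheapest under $\pi$, and every cheapest route under $\pi$ uses all of $Z$. To find the label, if there is one, compute a cheapest route with the fewest exits and test its exit set.
- **A label is nearby.** The real part $A$ of the defining route costs at most $kL\gamma$, and $A+Z$ contains a route.
- **Only expensive clients need exits.** If $Z\ne\emptyset$, then $D_G(v)\ge h(v)+|Z|\gamma\ge\gamma$.

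### 4.1. Finding labels

**Lemma 4.1.** *Price the exits independently, choosing $j\gamma$ with probability proportional to $(1+1/k)^j$ for $0\le j\le L$. Then each client has a label with probability at least $1/4$.*

*Proof.* A given exit has price zero with probability at most $(1+1/k)^{-L}\le1/(4nk)$. So all prices are positive with probability at least $3/4$.

Fix a client $v$. For each positive price vector $\pi$, choose a cheapest route, and let $Z$ be its exit set. Map $\pi$ to $\pi-\gamma\mathbf 1_Z$. Under the image, $Z$ is a label of $v$. Since labels are unique, the image determines $Z$ and hence $\pi$. The map is therefore injective. It multiplies probability by $(1+1/k)^{-|Z|}\ge1/e$, so its range has probability at least $3/(4e)>1/4$. $\square$

### 4.2. Counting labels

If $v$ has the label $Z_v$, define its *height* to be $\eta(v)=h(v)+|Z_v|\gamma/2$. Heights lie in $[0,2kL\gamma]$. The next lemma says that a client is far from the entire set of differently labeled clients of about the same height.

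**Lemma 4.2.** *Let $v$ have a nonempty label $Z_v$. Suppose every client $u\in U$ has a label $Z_u\ne Z_v$ and height $\eta(u)\le\eta(v)+\gamma/4$. Then $D_G(v,U)\ge\gamma/4$.*

*Proof.* Let $h^+$ denote the cost of a cheapest route after the prices of $Z_v$ are raised by $\gamma$. By the definition of a label,
$$h^+(v)=h(v)+|Z_v|\gamma=\eta(v)+|Z_v|\gamma/2 .$$
Each $u\in U$ can keep its old route, so
$$h^+(u)\le h(u)+|Z_u\cap Z_v|\gamma=\eta(u)+\frac{|Z_v|\gamma}2-\frac{|Z_u\triangle Z_v|\gamma}2\le h^+(v)-\frac\gamma4 .$$
Put $\tau=h^+(v)-\gamma/4$, which is positive because $Z_v\neq\emptyset$. Apply Lemma 3.2 to the graph with all exits at the raised prices. It gives $h^+(v)\le D_G(v,U)+\tau$. $\square$

The algorithm will pay once for each pair of labels at consecutive scales, so we count pairs.

**Theorem 4.3.** *Let $\pi$ and $\pi'$ be any price vectors, with steps $\gamma$ and $\gamma'\ge k\gamma$. Suppose each client $v\in S$ has a nonempty label $Z_v$ under $\pi$ and a label $Z'_v$ under $\pi'$. Then the number of distinct pairs $(Z_v,Z'_v)$ with $v\in S$ is at most*
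$$O(k^6\log^2n)\cdot OPT(S)/\gamma .$$

*Proof.* Let $F$ be an optimal network for $S$. Choose one client for each distinct pair. Group the chosen clients by three attributes:

- the height under $\pi$, rounded down to a multiple of $\gamma/4$;
- the height under $\pi'$, rounded down to a multiple of $\gamma'/4$;
- whether $Z'_v$ is empty.

There are $O((kL)^2)=O(k^4\log^2n)$ groups. It suffices to show that each group $N$ has size $O(k^2c(F)/\gamma)$.

Divide $N$ into classes $N_j$ according to $Z'_v$. Within a class the labels $Z_v$ are distinct. Lemma 4.2 for $\pi$ therefore gives $D_F(v,N_j-v)\ge\gamma/4$ for $v\in N_j$.

If the second labels in $N$ are empty, there is only one class, and Lemma 3.3 gives the bound. Otherwise Lemma 4.2 for $\pi'$ gives $D_F(v,N\setminus N_j)\ge\gamma'/4\ge k\gamma/4$. Now apply Lemma 3.4 with $\rho=\gamma/4$. $\square$

Theorem 4.3 holds for all price vectors and all sets $S$. Randomness is needed only to make labels exist.

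## 5. From labels to routes

In this section we replace exits by real edges, one scale at a time.

### 5.1. Changing labels together

Suppose many clients can reach the same exits $Z$, and each has its own way of reaching the same new exits $Z'$. Paying for all of these ways would be too expensive. We show that those of a few representatives suffice for everyone.

**Lemma 5.1.** *Let $W$ be a set of clients, let $Z$ and $Z'$ be sets of at most $k$ exits, and let $a,a'>0$. Suppose each $v\in W$ has real edge sets $A_v$ and $A'_v$, of costs at most $a$ and $a'$, such that $A_v+Z$ and $A'_v+Z'$ each contain a route for $v$. In expected polynomial time we can find a real edge set $K$ such that*

1. *$c(K)=O(k^2\log n)\,(a+a')$;*
2. *for each $v\in W$, the graph $(A_v\cup K)+Z'$ contains a route for $v$ whose real part costs at most $4\beta a+a'$.*

*Proof.* Put $\Lambda=4\beta a$. For $R\subseteq W$ let $K(R)=\bigcup_{u\in R}(A_u\cup A'_u)$. Say that $R$ *serves* $v$ if $v\in R$, or if $A_v\cup K(R)$ contains a fan from $v$ to $R$ of cost at most $\Lambda$. This can be tested by a flow computation, and it remains true when $R$ grows.

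If $R$ serves $v$, then 2 holds for $v$ with $K=K(R)$. For $v\in R$ this is immediate. Otherwise it follows from Lemma 3.2 with the exits $Z'$ priced at zero and $\tau=a'$. So we need a set of size $O(k^2\log n)$ that serves all of $W$.

Let $s=4\beta k$, and consider any $N\subseteq W$ of size $s$. Let $F=\big(\bigcup_{u\in N}A_u\big)+Z$, with each exit priced at $\Lambda$. Every member of $N$ has a route in $F$, and $c(F)\le sa+k\Lambda=2sa$. By Lemma 3.3,
$$\sum_{v\in N}D_F(v,N-v)\le2\beta sa=s\Lambda/2 .$$
So at least half the members $v$ of $N$ have a fan to $N-v$ of cost less than $\Lambda$. Such a fan uses no exit, so it lies in $A_v\cup K(N-v)$. Thus $N-v$ serves $v$.

Now start from $R=\emptyset$, and let $W'$ be the set of clients not yet served. If $|W'|<s$, add all of $W'$ to $R$ and stop. Otherwise draw a uniformly random $(s-1)$-subset of $W'$. This subset and one further random member of $W'$ form a random $s$-set with a random distinguished element. By the previous paragraph, the subset serves the further member with probability at least $1/2$.

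The expected fraction of $W'$ left unserved is therefore at most $1/2$. With probability at least $1/3$ it is at most $3/4$. Redraw until this happens, add the subset to $R$, and repeat. After $O(\log n)$ additions all of $W$ is served. $\square$

We call $K$ the *connector* of $W$.

### 5.2. The algorithm

We may assume that some edge has positive cost. Let $c_{\min}$ be the least positive cost. Put
$$\gamma_i=(8\beta)^i\,\frac{c_{\min}}{2kL},\qquad \Delta_i=kL\gamma_i ,$$
and let $\ell$ be the first index with $\gamma_\ell>c(E)$. The number $\ell$ is polynomial in the input length.

> **FIXED ROUTE ALGORITHM**
>
> 1. For each $i=0,\dots,\ell$, draw $\lceil4\ln(2n)\rceil$ price vectors with step $\gamma_i$, as in Lemma 4.1. Redraw this batch until every client has a label under one of its vectors. Let $Z_i(v)$ be the label of $v$ under the first such vector, and let $B_i(v)$ be the real part of the defining route.
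> 2. Set $A_v=B_0(v)$ for every client $v$.
> 3. For $i=0,\dots,\ell$:
>    - (a) Every remaining client $v$ with $Z_i(v)=\emptyset$ takes $Q_v=A_v$ and leaves.
>    - (b) Divide the remaining clients into *teams* according to the pair $(Z_i(v),Z_{i+1}(v))$.
>    - (c) For each team, apply Lemma 5.1 with $A'_v=B_{i+1}(v)$, $a=2\Delta_i$ and $a'=\Delta_{i+1}$. Replace each $A_v$ by the real part of the route that the lemma provides.

By Lemma 4.1, each batch in Step 1 succeeds with probability at least $1/2$.

At the start of round $i$, every remaining client satisfies the following invariant: $A_v$ is the real part of a route whose exits lie in $Z_i(v)$, and $c(A_v)\le2\Delta_i$. This holds for $i=0$ because $c(B_i(v))\le\Delta_i$ for all $i$. Step 3(c) preserves it because
$$4\beta\cdot2\Delta_i+\Delta_{i+1}=2\Delta_{i+1}.$$

A client therefore leaves with a route in $G$. Every client leaves by Step 3(a) of round $\ell$, since a nonempty label at that scale would imply $D_G(v)\ge\gamma_\ell>c(E)$. The algorithm is thus well defined and runs in expected polynomial time.

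### 5.3. Performance of the algorithm

*Proof of Theorem 1.1.* Fix any output and any set $S$ of clients. The initial sets $A_v$ cost at most $\Delta_0<c_{\min}$, so they cost nothing. Every other edge of $Q_v$ belongs to the connector of a team that contained $v$. A connector in round $i$ costs
$$O(k^2\log n)\cdot\Delta_{i+1}=O(k^5\log^2n)\cdot\gamma_i .$$
Let $t_i$ be the number of teams in round $i$ that meet $S$. Then
$$c\Big(\bigcup_{v\in S}Q_v\Big)\le O(k^5\log^2n)\sum_i t_i\gamma_i . \tag{3}$$

Divide the members of $S$ that belong to teams in round $i$ according to the two price vectors that gave their labels $Z_i$ and $Z_{i+1}$. There are $O(\log^2n)$ parts. Applying Theorem 4.3 to each part gives
$$t_i\gamma_i\le O(k^6\log^4n)\cdot OPT(S).$$

Few rounds matter. If $\gamma_i>OPT(S)$, then no member of $S$ has a nonempty label at scale $i$, so $t_i=0$. Since $t_i\le n$ and the steps grow geometrically, the rounds with $\gamma_i\le OPT(S)/n$ contribute at most $2\,OPT(S)$ to the sum in (3). Only $O(\log n)$ rounds remain. Hence
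$$\sum_i t_i\gamma_i=O(k^6\log^5n)\cdot OPT(S),$$
and (3) gives the theorem. $\square$

### 5.4. Generalizations

Let $\alpha=O(k^{11}\log^7n)$ be the ratio in Theorem 1.1. Taking expectations shows that the same routes cost at most $\alpha\,E[OPT(S)]$ in expectation under every distribution of the active set, however correlated. They also handle economies of scale.

**Corollary 5.2.** *For demands $d_v\ge0$ and a nondecreasing concave function $f$ with $f(0)=0$, charge a system of routes $\sum_ec_ef(x_e)$, where $x_e$ is the total demand of the clients whose routes contain $e$. The routes of Theorem 1.1 are within a factor $\frac{e}{e-1}\alpha$ of the best system, simultaneously for all $d$ and $f$.*

*Proof.* Fix $d$ and $f$. On the finitely many possible loads, $f$ is a nonnegative combination of functions $\min(x/t,1)$ with $t>0$. So it suffices to compare our routes with an arbitrary system under one such function.

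Activate each $v$ independently with probability $1-\exp(-d_v/t)$. An edge of load $x$ is then used with probability $1-\exp(-x/t)$. As in [16, Lemma 3.1], this lies between $(1-1/e)\min(x/t,1)$ and $\min(x/t,1)$. For every active set $S$, our used edges cost at most $\alpha\,OPT(S)$, and those of the other system cost at least $OPT(S)$. Take expectations. $\square$

**Corollary 5.3.** *Theorem 1.1 and Corollary 5.2 also hold when routes consist of $k$ edge-disjoint paths.*

*Proof.* Replace each edge $xy$ by a path $x,(x,y),(y,x),y$ whose three edges cost $0$, $c_{xy}$ and $0$. For each $x$, join the new vertices $(x,\cdot)$ in a clique of zero cost. Edge-disjoint simple paths from $v$ to $r$ lift to internally vertex-disjoint paths that use the corresponding middle edges. Conversely, internally vertex-disjoint paths project to edge-disjoint walks. The new graph has $O(n^2)$ vertices. $\square$

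Clients may also have different requirements, each at most $k$. Run the algorithm once for each value $1,\dots,k$ and give each client the route for its requirement. The optimum for the clients with any one requirement is at most the overall optimum, so the ratio is at most $k\alpha$.

## 6. Conclusion

We have shown that fault-tolerant routes to a common root can be fixed with no information about who will use them. In undirected graphs with edge costs the loss is polynomial in $k$ and $\log n$, and for vertex-disjoint paths a loss of that form is unavoidable.

The correct exponents remain open. In particular, we do not know whether $O(\log^2n)$, the bound of [9] for single paths, is attainable for every fixed $k$. Our $\Omega(\sqrt k)$ example relies on vertex-disjointness. For edge-disjoint paths with a common requirement, a polylogarithmic ratio independent of $k$ may be possible.
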